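\documentclass[12pt]{article}

\usepackage[colorlinks]{hyperref}
\usepackage{amsmath,amssymb,bm}
\usepackage{times}
\usepackage[small,bf]{caption}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\jump}{\mathrm{jump}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The Price of Monotonicity\\ in Online Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ rounds of online linear optimization, with full information,
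over a set of binary vectors with $m$ ones in dimension $d$. Audibert, Bubeck,
and Lugosi showed that exponential weights misses the minimax regret, which
mirror descent attains. We prove that so does every \emph{monotone} strategy,
that is, every strategy which for each value of its random seed is a monotone
function of the cumulative losses. This class contains exponential weights with
any prior and any schedule of learning rates. More generally, it contains
follow-the-leader with an arbitrary, not necessarily linear, perturbation
designed for the action set. We determine the best worst-case regret of the
class, up to constant factors, in two regimes. When $d$ exceeds a fixed power
of $m$, it is $m^{3/2}\sqrt{n\log(d/m)}$. Thus no monotone strategy improves on
plain exponential weights, and all of them lose a factor $\sqrt m$. When $m$ is
proportional to $d$, it is $d^{5/4}\sqrt n$.
\end{abstract}

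\section{Introduction.}

Online combinatorial optimization is a game of $n$ rounds, specified by a set
$\cA\subset\{0,1\}^d$ whose elements all have exactly $m$ ones. In round $t$ a
player picks an action $a_t\in\cA$, possibly at random, while an adversary
picks $z_t\in[0,1]^d$. The player pays $a_t^Tz_t$ and is then shown $z_t$.
Writing $L_t(a)=\sum_{s\le t}a^Tz_s$ for the cumulative loss of an action, the
regret is
\[
R_n=\E\sum_{t=1}^n a_t^Tz_t-\min_{a\in\cA}\E L_n(a).
\]
All our lower bounds use loss sequences that are fixed before the game starts.

Two strategies are standard. Exponential weights over $\cA$, called {\sc exp2},
has regret of order $m^{3/2}\sqrt{n\log(d/m)}$. Mirror descent over the convex
hull of $\cA$ saves a factor $\sqrt m$ and is minimax optimal. Audibert, Bubeck,
and Lugosi \cite[Theorem 1]{ABL14} proved that the difference is real: on a
certain set with $m=d/2$, {\sc exp2} has regret at least $0.01\,d^{3/2}\sqrt n$
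for every learning rate. Their set is a product of two factors that call for
different learning rates. One may therefore hope that {\sc exp2} can be repaired
by adapting it to $\cA$. We ask how much can be gained by any repair that keeps
the following property.

\begin{definition}\label{def:monotone}
A \emph{rule} is a map $\rho$ that assigns an action to each function
$L:a\mapsto a^TZ$ on $\cA$, with $Z\in[0,n]^d$. It is \emph{monotone} if
\[
\rho(L)=a\ \text{ and }\ \rho(L')=b\qquad\Longrightarrow\qquad
L'(b)-L'(a)\le L(b)-L(a).
\]
A \emph{monotone strategy} draws monotone rules $\rho_1,\dots,\rho_n$ before the
game, from an arbitrary joint distribution that may depend on $\cA$ and $n$,
and plays $a_t=\rho_t(L_{t-1})$.
\end{definition}

In words, a change in the data that makes $b$ worse relative to $a$ never
causes a rule to abandon $a$ for $b$. We put no restriction on computation.

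\subsection{Motivating examples.}

For any function $\xi:\cA\to\R$, a rule that selects a minimizer of $L-\xi$ is
monotone. This gives the following monotone strategies.
\begin{itemize}
\item \textbf{Exponential weights.} Let $\pi_t$ be a prior on $\cA$ and
$\eta_t>0$ a learning rate, both fixed in advance. Take
$\xi_t(a)=(\log\pi_t(a)+G_{t,a})/\eta_t$, with independent standard Gumbel
variables $G_{t,a}$. Then $a$ is played with probability proportional to
$\pi_t(a)\exp(-\eta_tL_{t-1}(a))$.
\item \textbf{Linear perturbations.} The choice $\xi_t(a)=a^TX_t$, for a random
vector $X_t$, gives the perturbed leader of Kalai and Vempala \cite{KV05} and the
random-walk forecaster of Devroye, Lugosi, and Neu \cite{DLN15}.
\item \textbf{Nonlinear perturbations.} One may perturb arbitrary features of
the action, as in Dud\'ik et al.\ \cite{DHLSSV20}. One may also use a separate
learning rate on each factor of a product, play from a random subset of $\cA$,
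or run exponential weights on perturbed losses. A general $\xi$ has one free
parameter for each action, and it can encode any structure of $\cA$.
\end{itemize}

\subsection{Previous work.}

\begin{itemize}
\item \textbf{Exponential weights.} Koolen, Warmuth, and Kivinen \cite{KWK10}
obtained the minimax rate $m\sqrt{n\log(d/m)}$ and asked whether {\sc exp2}
attains it. The negative answer in \cite{ABL14} is the result closest to ours. It
concerns the uniform prior, a constant learning rate, and $m$ of order $d$. Fan,
Maiti, Jamieson, Ratliff, and Farina \cite{FMJRF25} showed that {\sc exp2} is
within a factor $\sqrt{\log d}$ of optimal on every action set under a different
normalization, which bounds the loss of each action rather than of each
coordinate.
\item \textbf{Perturbed leaders.} Neu and Bart\'ok \cite{NB16} matched the
guarantee of {\sc exp2} with linear perturbations; see also Cohen and Hazan
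\cite{CH15}. The analysis of Gaussian perturbations by Abernethy, Lee, Sinha,
and Tewari \cite{ALST14} gives regret of order $d^{5/4}\sqrt n$, which is better
when $m$ is close to $d$. On special sets, perturbations can be optimal even with
semi-bandit feedback. This was shown by Chen, Lee, Kim, and Honda \cite{CLKH26}
for $m$-sets and by Chen and Honda \cite{CH26} for matroids.
\item \textbf{Perturbation versus regularization.} Hofbauer and Sandholm
\cite{HS02} and Kim and Tewari \cite{KT19} exhibited regularizers on the simplex
whose choice probabilities are not reproduced by any perturbation. These results
exclude exact simulation, and they do not imply a gap in regret.
\end{itemize}

\subsection{Contribution and contents of the paper.}

The quantity we study is
\[
\max_{\cA}\ \inf_{\text{monotone strategies}}\ \sup_{\text{adversaries}}R_n ,
\]
where the maximum is over action sets with given $m$ and $d$. Table
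\ref{table:1} shows its order of magnitude in two regimes. Our main result,
Theorem \ref{th:sparse}, says that for $d\ge m^C$ the standard bound for
{\sc exp2}, including its logarithm, is a lower bound for the whole class.
Theorem \ref{th:dense} treats the regime of \cite[Theorem 1]{ABL14}. There, the
factor $\sqrt d$ lost by {\sc exp2} can be reduced to $d^{1/4}$ and no further.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c}
 & All strategies & Monotone strategies & {\sc exp2}\\ \hline
$m\asymp d$, $m\le d/2$ & $d\sqrt n$ & $\bm{d^{5/4}\sqrt n}$ & $d^{3/2}\sqrt n$\\ \hline
$d\ge m^C$ & $m\sqrt{n\log\frac dm}$ & $\bm{m^{3/2}\sqrt{n\log\frac dm}}$
 & $\bm{m^{3/2}\sqrt{n\log\frac dm}}$
\end{tabular}
\end{center}
\caption{Best regret on the worst action set, up to constant factors. For the
entries in bold, the lower bound is proved here and the upper bound was known.}
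\label{table:1}
\end{table}

The proofs build on several earlier ideas. Our adversary superposes a constant
drift and an oscillation, which appear as two separate adversaries in
\cite{ABL14}. For Theorem \ref{th:dense} the drift is a ferromagnet with a random
gauge, as in Mattis \cite{Mat76}. The link between energy fluctuations and the
sharpness of a phase transition is that of Imry and Ma \cite{IM75} and Aizenman
and Wehr \cite{AW90}. For Theorem \ref{th:sparse} we imitate the random energy
model of Derrida \cite{Der81}, whose maximum has bounded fluctuations, using
random constraints over a large alphabet as in Xu and Li \cite{XL00}. The main
new ingredient is a random linear function on $\cA$ whose maximum keeps bounded
fluctuations after \emph{any} fixed function of the action is added to it.

Section \ref{sec:general} reduces regret lower bounds to a property of a random
pair of linear functions. Sections \ref{sec:dense} and \ref{sec:sparse} apply
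this reduction to dense and to sparse actions. The longer proof, that of Theorem
\ref{th:sparse}, is in the Appendix. Throughout, $c$ and $C$ denote positive
universal constants.

\section{Strategies and adversaries.}\label{sec:general}

\subsection{Monotone strategies.}

Saks and Yu \cite{SY05} proved that a monotone choice rule with finitely many
outcomes, defined on a convex set of valuations, always selects a best outcome in
its range after a fixed price is attached to each outcome. Our domain is convex
and bounded, so actions outside the range can be excluded by a large finite
price. Their theorem thus reads as follows.

\begin{lemma}[Saks and Yu \cite{SY05}]\label{lem:SY}
For every monotone rule $\rho$ there is a function $\xi:\cA\to\R$ such that
$\rho(L)$ minimizes $L-\xi$ for all $L$.
\end{lemma}

Hence, once its randomness is fixed, a monotone strategy plays
\begin{equation}\label{eq:leader}
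a_t\in\argmin_{a\in\cA}\big(L_{t-1}(a)-\xi_t(a)\big)
\end{equation}
for some functions $\xi_1,\dots,\xi_n$ that do not depend on the losses. Our
proofs use only \eqref{eq:leader}, and they allow ties to be broken in any way.

Two known upper bounds, valid for every $\cA$, serve for comparison. For
{\sc exp2}, \cite[Theorem 2.2]{CL06} gives
\begin{equation}\label{eq:exp2}
R_n\le m\sqrt{\tfrac n2\log|\cA|}\le m^{3/2}\sqrt{\tfrac n2\log\tfrac{ed}m}.
\end{equation}
For Gaussian linear perturbations, the bound of \cite[Section 4.3]{ALST14} is of
order $d^{1/4}\sqrt n$ times the Euclidean radii of the action set and of the
loss set. In our setting,
\begin{equation}\label{eq:gauss}
R_n\le C\,d^{3/4}\sqrt{mn}.
\end{equation}

\subsection{A general lower bound.}

Fix an $8$-regular graph on $[m]=\{1,\dots,m\}$, whose vertices we call
\emph{sites}. Let $N_u$ consist of the site $u$ and its eight neighbors. For
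disjoint sets of sites, let $e(B,B')$ be the number of edges between them, and
put $\cut(B)=e(B,[m]\setminus B)$. We choose the graph so that
\begin{equation}\label{eq:expander}
\cut(B)\ge|B|\qquad\text{whenever }|B|\le m/2 .
\end{equation}
This is possible for all large $m$. Indeed, Bollob\'as \cite{Bol88} showed that
almost every $r$-regular graph has edge expansion at least $r/2-\sqrt{r\log2}$.

For an integer $Q\ge2$, we define an action set $\cA_Q$ in dimension $mQ^9$. Its
coordinates are the pairs $(u,\omega)$ with $u\in[m]$ and $\omega\in[Q]^{N_u}$.
Each word $x\in[Q]^m$ gives one action, whose $m$ ones are at the coordinates
$(u,x_{N_u})$. We identify the action with $x$. A function on $[Q]^m$ is
\emph{local} if it has the form $H(x)=\sum_uH_u(x_{N_u})$ with $|H_u|\le1$.
Equivalently, it is a linear function on $\cA_Q$ with coefficients in $[-1,1]$.

Let $(H,M)$ be a random pair of local functions. For a deterministic
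$\xi:[Q]^m\to\R$ and $s\in\R$, let
\[
V_\xi(s)=\max_x\big(\xi(x)+H(x)+sM(x)\big),
\]
and let $X_\xi(s)$ be the set of maximizers. The function $V_\xi$ is convex and
piecewise linear, and $M(x)$ is a subgradient at $s$ for each $x\in X_\xi(s)$.
We write $V'_\xi(s+)$ and $V'_\xi(s-)$ for its one-sided derivatives.

\begin{definition}\label{def:sharp}
Given $\delta>0$, define the nonnegative numbers
\[
\jump(\xi)=\E\big[V_\xi'(\delta+)-V_\xi'((-\delta)-)\big],\qquad
\gap(\xi,s)=\E\Big[\max_xH(x)-\max_{x\in X_\xi(s)}H(x)\Big].
\]
The pair $(H,M)$ is \emph{$(\kappa,\delta)$-sharp} if
$\jump(\xi)+\gap(\xi,s)\ge\kappa m$ for every $\xi$ and every $|s|\le\delta/2$.
\end{definition}

Against a sharp pair, a rule either does poorly on $H$ or reacts strongly to a
small multiple of $M$. A drift exploits the first defect, and an oscillation
exploits the second.

\begin{theorem}\label{th:general}
Suppose that a $(\kappa,\delta)$-sharp pair exists, with $\kappa\le1$ and
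$\delta\le\kappa/100$. Then for $n\ge1/\delta$ every monotone strategy on
$\cA_Q$ satisfies
\[
\sup_{\text{adversaries}}R_n\ge\frac{\kappa}{200}\,m\sqrt{\frac n\delta}.
\]
\end{theorem}

\begin{proof}
Put $\epsilon=(n\delta)^{-1/2}\le1$, $b=\epsilon n\delta=1/\epsilon\ge1$ and
$n_0=\lceil n/2\rceil$. Note that $n\ge100$ and $b+1\le2b\le n_0$. Consider the
periodic triangular wave that moves at unit speed between $-(b+1)$ and $b+1$,
with a uniformly random phase independent of $(H,M)$. For $t\ge n_0$ let $s_t$
be its position at time $t$, and for $0\le t<n_0$ let $s_t=(t/n_0)s_{n_0}$. Then
$|s_t-s_{t-1}|\le1$ for all $t$. For $t\ge n_0$ the position $s_t$ is uniform on
$[-b-1,b+1]$, and given $s_t$ both directions of motion are equally likely. From
a position $b+h$ with $h\in[0,1]$, the next increment is either $1-2h$ or $-1$.
Therefore
\begin{equation}\label{eq:wave}
\E[s_{t+1}-s_t\mid s_t]=-\mathrm{sign}(s_t)\,(|s_t|-b)_+\qquad(t\ge n_0).
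\end{equation}

In round $t$ the adversary gives the coordinate $(u,\omega)$ the loss
\[
\tfrac12-\tfrac14\big(\epsilon H_u(\omega)+(s_t-s_{t-1})M_u(\omega)\big)\in[0,1].
\]
Let $x_t$ be the player's action and let $x^*$ maximize $H$. Since $s_n$ is
centered and independent of $(H,M)$, we have $\E s_nM(x^*)=0$. Averaging over the
loss sequences and comparing with $x^*$ gives
\begin{equation}\label{eq:split}
4\sup R_n\ge\sum_{t=0}^{n-1}\E\Big[\epsilon\big(H(x^*)-H(x_{t+1})\big)
-(s_{t+1}-s_t)M(x_{t+1})\Big].
\end{equation}
The terms with $t<n_0$ add up to at least $-(b+1)m\ge-2\epsilon n\delta m$.

Now let $n_0\le t<n$, and condition on the player's rules, which are independent
of the losses. By \eqref{eq:leader}, $x_{t+1}\in X_\xi(s_t/(\epsilon t))$ with
$\xi=4\xi_{t+1}/(\epsilon t)$. Also $b/2\le\epsilon t\delta\le b$. With
probability at least $1/8$ we have $|s_t|\le b/4$, and then
$|s_t|/(\epsilon t)\le\delta/2$. Hence
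\[
\E\big[\epsilon\big(H(x^*)-H(x_{t+1})\big)\big]
\ge\frac\epsilon8\inf_{|s|\le\delta/2}\gap(\xi,s).
\]
Since $s_t$ has a density and is independent of $V_\xi$, almost surely
$M(x_{t+1})=V'_\xi(s_t/(\epsilon t))$. By \eqref{eq:wave} and convexity,
\begin{align*}
-\E\big[(s_{t+1}-s_t)M(x_{t+1})\big]
&=\frac1{2(b+1)}\,\E\int_0^1h\Big(V'_\xi\Big(\frac{b+h}{\epsilon t}\Big)
-V'_\xi\Big(-\frac{b+h}{\epsilon t}\Big)\Big)dh\\
&\ge\frac{\jump(\xi)}{4(b+1)}\ \ge\ \frac\epsilon8\,\jump(\xi).
\end{align*}
By sharpness, each of these $\lfloor n/2\rfloor\ge n/3$ terms of
\eqref{eq:split} is at least $\epsilon\kappa m/8$. We conclude that
$4\sup R_n\ge\epsilon nm(\kappa/24-2\delta)\ge\epsilon nm\kappa/50$, where
$\epsilon n=\sqrt{n/\delta}$.
\end{proof}

\section{Dense actions.}\label{sec:dense}

We want $H$ to have two distant groups of good actions, on which $M$ has opposite
signs. If the player could tell the two groups apart in advance, she would give
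one of them a large random bonus, and the transition between them would rarely
occur near $s=0$. A random gauge prevents this.

\begin{theorem}\label{th:dense}
Let $C\le m\le d/2$ and $n\ge\sqrt m$. There is a set $\cA\subset\{0,1\}^d$ of
vectors with $m$ ones on which every monotone strategy satisfies
\[
\sup_{\text{adversaries}}R_n\ge c\,m^{5/4}\sqrt n .
\]
\end{theorem}

When $m$ is proportional to $d$, this matches \eqref{eq:gauss}.

\medskip
\begin{proof}
It suffices to prove the bound for $\cA_2$, which has dimension $512m$. The
general case follows by using $\lfloor m/512\rfloor$ sites and appending
coordinates that are constant on $\cA$.

Write words as $x\in\{-1,1\}^m$, and let $\theta$ be uniform on $\{-1,1\}^m$.
Define the local functions
\[
H(x)=-\tfrac14\cut\big(\{u:x_u=\theta_u\}\big),\qquad M(x)=\sum_u\theta_ux_u .
\]
Then $\max H=0$, and \eqref{eq:expander} gives $|M(x)|\ge m+8H(x)$. Let
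$\delta=3/\sqrt m\le1/2$ and fix $\xi$.

Replacing $\theta$ by $-\theta$ preserves $H$ and changes the sign of $M$. So
$V_\xi(\delta)$ and $V_\xi(-\delta)$ have the same mean. Flipping one coordinate
of $\theta$ changes each of them by at most $2+2\delta\le3$. By the Efron--Stein
inequality, both have variance at most $9m/4$. The chord slope
$\overline M=(V_\xi(\delta)-V_\xi(-\delta))/(2\delta)$ therefore satisfies
\[
\E|\overline M|\le\frac{3\sqrt m}{2\delta}=\frac m2 .
\]
Let $|s|\le\delta/2$, and let $x$ maximize $H$ on $X_\xi(s)$. Both $M(x)$ and
$\overline M$ lie between $V'_\xi((-\delta)-)$ and $V'_\xi(\delta+)$. Thus
\[
m+8H(x)\le|M(x)|\le|\overline M|+V'_\xi(\delta+)-V'_\xi((-\delta)-).
\]
Taking expectations yields $\jump(\xi)+8\,\gap(\xi,s)\ge m/2$. The pair is
$(1/16,3/\sqrt m)$-sharp, and Theorem \ref{th:general} applies for large $m$.
\end{proof}

\section{Sparse actions.}\label{sec:sparse}

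In higher dimension the adversary can force the entire loss of {\sc exp2}.

\begin{theorem}\label{th:sparse}
Let $m\ge C$, $d\ge m^C$ and $n\ge m\log d$. There is a set
$\cA\subset\{0,1\}^d$ of vectors with $m$ ones on which every monotone strategy
satisfies
\[
\sup_{\text{adversaries}}R_n\ge c\,m^{3/2}\sqrt{n\log\frac dm}.
\]
\end{theorem}

This matches \eqref{eq:exp2}. In particular, at $n=\lceil m\log d\rceil$ every
monotone strategy has regret of order $mn$, while mirror descent has regret of
order $\sqrt m\,n$.

We outline the construction, which is analyzed in Appendix \ref{app:sparse}. In
Section \ref{sec:dense}, the best value in each group of actions fluctuates by
$\sqrt m$, and this determines $\delta$. To make the fluctuations bounded, we let
each group consist of exponentially many nearly independent candidates, namely
the words that pass a random test at every site. This alone is not enough. The
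function $\xi$ can restrict a small fraction of the sites to a few symbols each,
and these sites would again contribute independent fluctuations. We therefore
declare most symbols \emph{blank}. A site with a blank symbol drops out of the
tests at a small cost, and it prefers to do so whenever $\xi$ leaves it few
options. Since the player does not know in advance which symbols are blank, $\xi$
cannot forbid this.

The theorem also says something about mirror descent. In its lazy form, this
strategy computes the minimizer $\bar a(L)$ of
$\eta\,a^TZ+\sum_ia_i\log a_i$ over the convex hull of $\cA$, where
$L(a)=a^TZ$, and plays any random action with mean $\bar a(L_{t-1})$. For
$\eta=\sqrt{\log(d/m)/n}$ the regret is at most $2m\sqrt{n\log(d/m)}$; see
\cite[Theorem 2.11]{Sha12}. The map $\bar a$ satisfies the inequality of
Definition \ref{def:monotone}, with $L$ extended linearly. On our action sets,
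for large $m$, it is nevertheless not an average of monotone rules with values in
$\cA$. So monotonicity on average costs nothing, whereas monotonicity for each
random seed costs a factor $\sqrt m$.

Two questions remain open. First, our exponent is very large (the proof requires
$d\ge m^{36001}$, and we have not optimized it). Between the two regimes of Table
\ref{table:1}, Theorem \ref{th:dense} still applies, but we do not know the exact
rate. Second, we do not treat strategies whose learning rates or perturbations
are tuned from the observed losses.

\appendix

\section{Proof of Theorem \ref{th:sparse}.}\label{app:sparse}

We take $Q=\lfloor(d/m)^{1/9}\rfloor$ and use the set $\cA_Q$, padded with zero
coordinates. In both appendices $m$ is larger than a universal constant and
$Q\ge m^{4000}$. Put
\[
\lambda=\frac{\log Q}{4000}\ge\log m,\qquad \gamma=12\lambda,\qquad
p=e^{-4\lambda},\qquad K=pQ=e^{3996\lambda}.
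\]

\noindent{\em First step: the random pair.}

A \emph{label} is a pair $\ell=(\tau,r)$, consisting of a sign $\tau\in\{-1,1\}$
and a \emph{level} $r$, which is a multiple of $1/m$ in $[-2\lambda,\lambda]$.
The set $\cL$ of labels satisfies $|\cL|+1\le6\lambda m+3\le e^{2\lambda}$. Put
$q_r=e^{-r}/K\le1$. The adversary draws the following independent variables.
\begin{itemize}
\item Each pair $(u,\alpha)\in[m]\times[Q]$ receives at most one label. Each
label has probability $p$, and with the remaining probability the pair is
\emph{blank}. A pair is labeled with probability $p|\cL|\le m^{-2}$.
\item For each site $u$ and each $\omega\in([Q]\cup\{*\})^{N_u}$, the variable
$U_{u,\omega}$ is uniform on $[0,1]$.
\end{itemize}
Given a word $x$, let $S_\ell$ be the set of sites $u$ such that $(u,x_u)$ has
label $\ell$. Let $\bar x$ be obtained from $x$ by writing $*$ at the blank
sites. A site $u$ with label $(\tau,r)$ \emph{fails} if
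$U_{u,\bar x_{N_u}}>q_r$. With $F$ the set of failing sites, define
\begin{equation}\label{eq:W}
W_s(x)=\sum_{\ell=(\tau,r)}\Big((\lambda+r+\tau s)|S_\ell|-\gamma\,\cut(S_\ell)\Big)
-|F|\log Q .
\end{equation}
Then $W_s=W_0+sM$, where $M(x)=\sum_\ell\tau|S_\ell|$ is local. The contribution
of a site $u$ to $W_0$ depends only on $x_{N_u}$, and its absolute value is at
most $2\lambda+8\gamma+\log Q\le2\log Q$. Hence $H=W_0/(2\log Q)$ is local.
Reversing the signs of all labels shows that $(H,M)$ and $(H,-M)$ have the same
law. We will show that $(H,M)$ is $(\kappa,\delta)$-sharp with
\begin{equation}\label{eq:goal}
\kappa=\frac1{16000},\qquad \delta=\frac{\sigma}{2\log Q},\qquad
\text{where }\ \sigma=\frac{128}m .
\end{equation}

\noindent{\em Second step: a partition function.}

Fix the function $\xi$ of Definition \ref{def:sharp}. We multiply it by
$2\log Q$ and subtract a constant so that $\max\xi=0$, keeping the name $\xi$.
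Let
\[
\Phi(s)=\max_x\big(\xi(x)+W_s(x)\big).
\]
The maximizers and slopes of $\Phi$ at $s$ are those of the original $V_\xi$ at
$s/(2\log Q)$.

A \emph{pattern} is an element $y\in([Q]\cup\{*\})^m$, and its \emph{support} is
$\{u:y_u\ne*\}$. Let $f(y)$ be the maximum of $\xi$ over the words that agree
with $y$ on its support. Replacing symbols by $*$ cannot decrease $f$, and
$f(*,\dots,*)=0$. For a pattern with support $S$ and for $s\in[0,1]$, put
\[
w_s(y)=Q^{-|S|}\exp\big(f(y)+(\lambda+s)|S|-\gamma\,\cut(S)\big).
\]
Call a set of sites $S$ \emph{stable} if
\begin{equation}\label{eq:stable}
e(B,S\setminus B)\ge|B|/4\qquad\text{for all }B\subset S\text{ with }|B|\le m/2 .
\end{equation}
The sets $\emptyset$ and $[m]$ are stable. Taking $B=S$ shows that a nonempty
stable set has more than $m/2$ elements. Let $Z(s)$ be the sum of $w_s(y)$ over
the patterns with nonempty stable support. This is a deterministic positive
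number, and
\begin{equation}\label{eq:growth}
Z(s')\ge e^{(s'-s)m/2}Z(s)\qquad\text{for }0\le s\le s'\le1 .
\end{equation}

Call a word \emph{blank} if all its sites are blank; such a word has $W_s(x)=0$.
Lemmas \ref{lem:upper} and \ref{lem:lower} below give the following two
estimates. For $|s|\le1$ and $v\in\R$,
\begin{equation}\label{eq:upper}
\P\big(\xi(x)+W_s(x)\ge v\text{ for some non-blank }x\big)
\le\big(18Z(|s|)+4/m\big)e^{-v}.
\end{equation}
For $s\in[0,1]$ with $Z(s)\ge1$,
\begin{equation}\label{eq:lower}
\P\big(\Phi(s)\ge\log Z(s)-8\big)\ge0.95 .
\end{equation}
We distinguish two cases according to the value of $Z_*=Z(\sigma/2)$.

\medskip
\noindent{\em Third step: if $Z_*\le0.01$, the gap is large.}

Let $|s|\le\sigma/2$. By \eqref{eq:growth} and \eqref{eq:upper}, with probability
at least $0.82-4/m$ every non-blank word has $\xi(x)+W_s(x)<0$. A fixed maximizer
of $\xi$ is blank with probability at least $1-1/m$, and then its value is $0$.
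So with probability at least $0.8$, all maximizers of $\xi+W_s$ are blank and
have $W_0=0$.

Next apply \eqref{eq:lower} at $s=0$, with the zero function in place of $\xi$.
The patterns with full support contribute $e^{\lambda m}$ to the corresponding
partition function. Hence $\max W_0\ge\lambda m-8$ with probability at least
$0.95$. The gap is the expectation of a nonnegative variable, so it is at least
\[
\frac{0.75\,(\lambda m-8)}{2\log Q}\ge\frac m{16000}.
\]

\noindent{\em Fourth step: if $Z_*>0.01$, the jump is large.}

Blank words have value at most $0<\log Z_*+8$. Thus \eqref{eq:upper} gives
\[
\P\big(\Phi(\sigma/2)\ge\log Z_*+8\big)\le(18+400/m)e^{-8}\le0.01 .
\]
By \eqref{eq:growth}, $Z(\sigma)\ge e^{32}Z_*\ge1$. Then \eqref{eq:lower} gives
$\Phi(\sigma)\ge\log Z_*+24$ with probability at least $0.95$. By convexity, with
probability at least $0.94$,
\[
\Phi'(\sigma+)\ge\frac{\Phi(\sigma)-\Phi(\sigma/2)}{\sigma/2}
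\ge\frac{16}{64/m}=\frac m4 .
\]
By symmetry, $\Phi'((-\sigma)-)\le-m/4$ with probability at least $0.94$. The
difference of these two slopes is never negative, so the jump is at least
$0.88\cdot m/2$.

This proves sharpness with the parameters \eqref{eq:goal}. Finally,
$1/\delta=(m\log Q)/64\le n$, and $\log Q\ge\frac1{10}\log(d/m)$. The result
follows from Theorem \ref{th:general}.

\section{Technical lemmas.}

We keep the notation of Appendix \ref{app:sparse}. The first lemma is a standard
pruning argument for expanders; compare Saranurak and Wang \cite{SW19}.

\begin{lemma}\label{lem:prune}
Every set of sites $S$ has a stable subset $S^\circ$, possibly empty, such that
\[
\cut(S)\ge\cut(S^\circ)+|S\setminus S^\circ|/2 .
\]
\end{lemma}

\begin{proof}
If $B$ violates \eqref{eq:stable}, then $B$ is nonempty, and by
\eqref{eq:expander},
\[
\cut(S)-\cut(S\setminus B)=\cut(B)-2e(B,S\setminus B)\ge|B|/2 .
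\]
Remove $B$ and repeat until the remaining set is stable.
\end{proof}

Fix one such $S^\circ$ for each $S$. Suppose that the support $S$ of a pattern
$y$ is partitioned into classes $S_\ell$. Nonempty stable sets have more than
$m/2$ elements, so at most one $S_\ell^\circ$ is nonempty. Let $T$ be this set,
or $T=\emptyset$ if there is none. The \emph{core} $y^\circ$ is the pattern equal
to $y$ on $T$ and to $*$ elsewhere. We have $f(y)\le f(y^\circ)$ and
$\sum_\ell\cut(S_\ell)\ge\cut(T)+|S\setminus T|/2$. For $s\in[0,1]$ we also have
$\lambda+s-\gamma/2\le-4\lambda$. Hence
\begin{equation}\label{eq:core}
Q^{-|S|}\exp\Big(f(y)+(\lambda+s)|S|-\gamma\sum_\ell\cut(S_\ell)\Big)
\le w_s(y^\circ)\Big(\frac{e^{-4\lambda}}Q\Big)^{|S\setminus T|}.
\end{equation}

\begin{lemma}\label{lem:upper}
Inequality \eqref{eq:upper} holds for all $|s|\le1$ and $v\in\R$.
\end{lemma}

\begin{proof}
A \emph{scenario} consists of a pattern $y$ with nonempty support $S$, a label
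for each site of $S$, and a set $F\subset S$. It \emph{occurs} if each pair
$(u,y_u)$ with $u\in S$ has the prescribed label, and $U_{u,y_{N_u}}\le q_r$ for
each site $u\in S\setminus F$, where $r$ is the level of $u$. Its \emph{value} is
$f(y)$ plus the right-hand side of \eqref{eq:W}. Every non-blank word $x$ defines
a scenario with $y=\bar x$, which occurs and has value at least $\xi(x)+W_s(x)$.
It suffices to bound the expected number of occurring scenarios of value at
least $v$.

We have $pq_re^r=1/Q$, which we use for sites in $S\setminus F$, and
$pe^r/Q\le1/(mQ)$, which we use for sites in $F$. Together with \eqref{eq:core},
this gives
\begin{equation}\label{eq:scenario}
\P(\text{the scenario occurs})\le
e^{-\text{value}}\;m^{-|F|}\;w_{|s|}(y^\circ)
\Big(\frac{e^{-4\lambda}}Q\Big)^{|S\setminus T|}.
\end{equation}
The sum of $m^{-|F|}$ over all $F$ is at most $e$. Note also that
$(|\cL|+1)e^{-4\lambda}\le m^{-2}$.

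Consider first the scenarios with $T=\emptyset$, for which $w_{|s|}(y^\circ)=1$.
Each site of $S$ has $Q|\cL|$ choices of symbol and label. So those of value at
least $v$ contribute at most
\[
e^{-v}\,e\big((1+m^{-2})^m-1\big)\le4e^{-v}/m .
\]

When $T\ne\emptyset$, call the class containing $T$ the \emph{large class}. Group
into one family the scenarios that have the same pattern, the same classes and
the same $F$, and differ only in the level of the large class. In a family, only
the first factor of \eqref{eq:scenario} varies. Distinct members have values at
least $1/2$ apart, because the large class has more than $m/2$ sites. The sum of
$e^{-\text{value}}$ over the members of value at least $v$ is thus at most
$e^{-v}/(1-e^{-1/2})\le3e^{-v}$.

A family with a given core is specified by the sign of the large class, by $F$,
by the set $S\setminus T$, and by the following data for each site of
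$S\setminus T$: its symbol, and either its label or the fact that it belongs to
the large class. The families with core $y^\circ$ therefore contribute at most
\[
3e^{-v}\cdot2e\,(1+m^{-2})^m\,w_{|s|}(y^\circ)\le18\,e^{-v}w_{|s|}(y^\circ).
\]
Summing over the cores completes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
Inequality \eqref{eq:lower} holds whenever $s\in[0,1]$ and $Z(s)\ge1$.
\end{lemma}

\begin{proof}
Write $w=w_s$ and $Z=Z(s)$. Let $\mu=w/Z$, a probability distribution on the
patterns with nonempty stable support. Below, $S$ and $S'$ denote the supports of
$y$ and $y'$.

\medskip
\noindent{\em First step: $\mu$ is spread out, whatever $\xi$ is.}

By \eqref{eq:core} with a single class, the sum of $w$ over all patterns, stable
or not, is at most $(1+e^{-4\lambda})^m(1+Z)\le4Z$. Fix a set of sites $J$ and
symbols $\alpha\in[Q]^J$. On the patterns with $y_J=\alpha$, the operation of
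writing $*$ on $J$ is injective. It does not decrease $f$, and it changes the cut
by at most $8|J|$. Since $\lambda+s+8\gamma\le98\lambda$, it multiplies $w$ by at
least $(Qe^{-98\lambda})^{|J|}$. Consequently
\begin{equation}\label{eq:spread}
\mu\{y:y_J=\alpha\}\le4\big(e^{98\lambda}/Q\big)^{|J|}.
\end{equation}

\noindent{\em Second step: the candidates.}

Let $\cY$ be the set of patterns with nonempty stable support and
$\mu(y)\ge Q^{-|S|}e^{-m}$. Then $\mu(\cY)\ge1-2^me^{-m}\ge1/2$. For $y\in\cY$,
let $r(y)$ be the smallest multiple of $1/m$ for which
$\pi(y)=Q^{-|S|}e^{-r(y)|S|}$ is at most $e^8\mu(y)$. By minimality,
\begin{equation}\label{eq:pi}
e^7\mu(y)\le\pi(y)\le e^8\mu(y).
\end{equation}
Since $|S|>m/2$, the definition of $\cY$ gives $r(y)\le2$. Since $Z\ge1$ and
$f\le0$, we have $\mu(y)\le Q^{-|S|}e^{(\lambda+1)|S|}$, which gives
$r(y)\ge-\lambda-2$. Hence $r(y)$ is a level.

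Let $E_y$ be the event that, for every $u\in S$, the pair $(u,y_u)$ has label
$(1,r(y))$ and $U_{u,y_{N_u}}\le q_{r(y)}$. Its probability is
$(pq_{r(y)})^{|S|}=\pi(y)$. The number $\nu$ of patterns $y\in\cY$ for which
$E_y$ holds satisfies $\E\nu\ge e^7/2\ge500$.

\medskip
\noindent{\em Third step: the variance of $\nu$.}

Fix $y\in\cY$, and write $r=r(y)$ and $q=q_r$. For $y'\in\cY$ define
\[
J=\{u\in S\cap S':y_u=y'_u\},\qquad I=\{u\in J:y_{N_u}=y'_{N_u}\}.
\]
If $J=\emptyset$, the events $E_y$ and $E_{y'}$ depend on disjoint sets of
variables and are independent. If $J\ne\emptyset$ and $r(y')\ne r$, they are
incompatible. In the remaining case,
\begin{equation}\label{eq:cond}
\P(E_{y'}\mid E_y)=p^{|S'\setminus J|}q^{|S'\setminus I|}
=\pi(y')\,p^{-|J|}q^{-|I|}.
\end{equation}
We show that the sum of \eqref{eq:cond} over all these $y'$ is at most $3$.

Put $j=|J\setminus I|$. Any site of $S\cup S'$ that is adjacent to $I$ belongs
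to $J$. Therefore
\begin{equation}\label{eq:boundary}
e(I,S\setminus I)\le8j\qquad\text{and}\qquad e(I,S'\setminus I)\le8j .
\end{equation}

Suppose first that $|I|\le m/2$. Stability of $S$ and \eqref{eq:boundary} give
$|I|\le32j$, that is, $j\ge|J|/33$. Hence
\[
p^{-|J|}q^{-|I|}=Q^{|J|}K^{-j}e^{r|I|}\le\big(Qe^\lambda K^{-1/33}\big)^{|J|}.
\]
By \eqref{eq:pi} and \eqref{eq:spread}, the contribution of these $y'$ is at most
\[
4e^8\sum_{\emptyset\ne J\subset S}\big(e^{99\lambda}K^{-1/33}\big)^{|J|}
\le4e^8\big((1+m^{-2})^m-1\big)\le1 .
\]

Suppose next that $|I|>m/2$. Apply the stability of $S$ to $S\setminus I$, and
that of $S'$ to $S'\setminus I$. By \eqref{eq:boundary}, both of these sets have
at most $32j$ elements. If $j=0$, then $y'=y$, which contributes $1$. Let
$j\ge1$. The triple $(S',I,J)$ is determined by the sets $S\setminus I$,
$S'\setminus I$ and $J\setminus I$. So there are at most
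$(m+1)^{65j}\le e^{66\lambda j}$ triples. Each corresponds to at most
$Q^{|S'\setminus J|}$ patterns $y'$, which together contribute at most
\[
(pQ)^{|S'\setminus J|}q^{|S'\setminus I|}=K^{-j}e^{-r|S'\setminus I|}
\le K^{-j}e^{64\lambda j}.
\]
The total over $j\ge1$ is at most $\sum_{j\ge1}(e^{130\lambda}/K)^j\le1$.

It follows that $\mathrm{Var}\,\nu\le3\,\E\nu$. By Chebyshev's inequality,
$\P(\nu\le\E\nu/2)\le12/500$.

\medskip
\noindent{\em Fourth step: from patterns to words.}

For each $y\in\cY$, fix a word $x(y)$ that agrees with $y$ on $S$ and has
$\xi(x(y))=f(y)$. Let $\nu'$ count the $y\in\cY$ for which $E_y$ holds and $x(y)$
has a labeled site outside $S$. The latter condition is independent of $E_y$ and
has probability at most $1/m$. Hence $\E\nu'\le\E\nu/m$, and
$\P(\nu'\ge\E\nu/2)\le2/m$.

With probability at least $0.95$ we thus have $\nu>\nu'$. In that case there is
a pattern $y\in\cY$ such that $E_y$ holds and the word $x=x(y)$ has $\bar x=y$.
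This word has a single class and no failing site. By \eqref{eq:pi},
\[
\xi(x)+W_s(x)=f(y)+(\lambda+r(y)+s)|S|-\gamma\,\cut(S)
=\log\frac{w(y)}{\pi(y)}\ge\log Z-8 .
\]
\end{proof}

\end{document}
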